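# A Bit of Malice Is Worth About One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Baum's non-malicious protocol, the target function and the distribution of examples are picked by two adversaries who cannot talk. We ask what happens if they may exchange $b$ bits. The answer is that the learner then faces Valiant's worst case problem in about $b$ dimensions, whatever the true dimension $n$. After some preprocessing, the Perceptron algorithm learns a half space to accuracy $\epsilon$ in polynomial time even when a fraction of order $\epsilon^8/b$ of the labels is adversarially corrupted. This replaces $n$ by $b$ in the bound of Kearns and Li. For fixed $m$ and $\epsilon$, threshold networks with $m$ first layer units are learnable from arbitrarily corrupted labels in time $n^{O(1)}2^{O(b)}$, and the problem reduces to Valiant's in dimension $O(b)$. Conversely, $b$ bits suffice to simulate Valiant's protocol for half spaces of inverse polynomial margin in dimension $\Omega(b/\log b)$. In an appendix we show, assuming noisy parities are hard to learn, that any constant rate of malicious *examples* prevents learning even when $b=0$.

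## §1: Introduction

Half spaces are learnable in the protocol of [Valiant, 1984], but only fragilely. Suppose that an adversary corrupts a fraction $\eta$ of the labels. The method of [Kearns and Li, 1993] runs in polynomial time for $\eta$ up to about $\epsilon/n$, and we know of no polynomial time method which improves this by a power of $n$. Under complexity theoretic assumptions no constant rate can be tolerated [Daniely, 2016; Tiegel, 2023]. For networks of a few threshold units, recent distribution independent algorithms take time $2^{\sqrt n\,\mathrm{polylog}\,n}$ without noise [Alman, Patel and Servedio, 2026], and $2^{O(n/\log\log n)}$ with noise on the Boolean cube [Esfandiari and Hajiaghayi, 2026]. Much more is possible if one assumes a well behaved distribution [Kalai et al., 2008; Awasthi, Balcan and Long, 2017].

[Baum, 1990] suggested another way out. The distribution remains arbitrary, but the adversary who picks it is told nothing about the target. In Valiant's protocol that adversary is told everything. It is natural to ask how much the two adversaries must say to each other before learning becomes hard. We have not seen this question considered.

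We will show that each bit buys them about one dimension. In section 2 we define the protocol and prove the fact on which our algorithms rest: the damage done to the margin by $b$ bits is confined to the span of $O(b)$ random examples. In section 3 we use this to make the Perceptron algorithm tolerate noise at a rate of order $1/b$. In section 4 we treat arbitrary noise and threshold networks, and give reductions in both directions between $b$ bits and about $b$ dimensions. In Appendix A we show that a few examples supplied by someone who knows the target do far more harm than a few bits. Under the assumptions mentioned, these results place Baum's protocol strictly between the uniform distribution and Valiant's protocol.

## §2: Learning When the Adversaries May Talk

Examples lie on the unit sphere of $\mathbb R^n$, $n\ge2$. Half spaces pass through the origin, and $\mathrm{sign}(0)=1$. The *$b$-bit protocol* is the following.

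Adversary 1 draws a standard Gaussian vector $w$, so that the target $f(x)=\mathrm{sign}(w\cdot x)$ has a uniformly random direction. He sends any $b$ bits he likes to adversary 2, who then chooses any distribution $D$. A third party, knowing both $f$ and $D$, chooses a distribution of labeled examples $(x,y)$ in which $x$ has distribution $D$. The learner draws independent examples from it and does not see the message. We write $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and call $\mathrm{err}(f)$ the noise rate. The learner must succeed with probability $1-\delta$, where $\delta\le1/2$. Its hypothesis need not be a half space.[1]

With $b=0$ and no noise this is Baum's protocol. Put
$$\beta=b+\ln(2/\delta).$$
Once his coins are fixed, adversary 2 has at most $2^b$ distributions to choose from. It therefore suffices to find an algorithm which, for each fixed $D$, succeeds with probability $1-\delta/2$ for all $w$ outside a set of measure $e^{-\beta}$. Our upper bounds are proved in this form. They can thus be read as saying that, under every distribution, all but an exponentially small fraction of targets are easy.

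Baum's argument uses Markov's inequality to show that most examples have $|w\cdot x|$ at least of order $\epsilon e^{-\beta}$. This margin cannot be improved. Adversary 1 can describe the direction of $(w_1,w_2)$ to $b$ bits, and adversary 2 can then put all the examples in that plane, within $O(2^{-b})$ of the boundary.

Such a margin can be fed into the soft margin analysis of [Frei, Cao and Gu, 2021], or into polynomial regression as in [Kalai et al., 2008; Chandrasekaran et al., 2024]. For constant $\beta$ this already gives results like ours. But the tolerable noise is then exponentially small in $\beta$, and the time for regression is doubly exponential in $\beta$. Even at $b=0$ one does not get a fixed noise tolerance in time polynomial in $1/\delta$. (Random networks under an independently chosen distribution are also studied in [Daniely, Srebro and Vardi, 2023].) We will gain an exponential in both respects.

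Notice that in the example above the damage is confined to a plane, which the learner can find by looking at a few examples. We now show that something similar is always true.

Fix $0<\gamma\le1/20$, and let $k=\lceil\beta/\gamma\rceil$ and $\kappa=e^{-\beta}/5$. Pick $j$ uniformly from $\{0,\dots,k-1\}$ and call $j$ examples, ignoring their labels. Let $V$ be their span and $\Pi$ the orthogonal projection on $V$. We rescale each point by its distance from $V$:
$$\sigma(x)=\max(|x-\Pi x|,\kappa),\qquad c(x)=\frac{\Pi x}{\sigma(x)},\qquad r(x)=\frac{x-\Pi x}{\sigma(x)} .$$
Thus $|r|\le1$, while $c$ may be as long as $1/\kappa$ but lies in fewer than $k$ dimensions. The target is the sign of
$$\ell(x)=w\cdot x/\sigma(x)=\Pi w\cdot c(x)+w\cdot r(x). \tag{1}$$

**Theorem 1:** For every $D$, the following hold for all $w$ outside a set of Gaussian measure $e^{-\beta}$. Probabilities and expectations are over $V$ and an independent $x$ drawn from $D$.

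(a) $\Pr[\,|\ell(x)|<\gamma\,]\le6\gamma$.

(b) $E\,(w\cdot r)^2\le2$.

(c) $|w|^2\le2n+12\beta$.

(d) $w=w^\circ+u$, where $|u|^2\le6\beta$ and $E\exp((w^\circ\cdot r)^2/4)\le3$.

*Proof:* We discard five sets of $w$, each of measure at most $e^{-\beta}/5$. Note that $e^{-3\beta}\le e^{-\beta}/5$, since $\beta\ge1$.

Fix points $x_1,\dots,x_k$. Let $d_i$ be the distance from $x_i$ to the span of its predecessors, and let $r_i$ be the vector $r(x_i)$ formed with respect to that span. Let $I_i$ indicate the event that $d_i\ge\kappa$ and $|w\cdot x_i|<\gamma d_i$. Given $w\cdot x_1,\dots,w\cdot x_{i-1}$, the variable $w\cdot x_i$ is normal with standard deviation $d_i$. Hence $I_i=1$ with conditional probability at most $\gamma$. Also, the $r_i$ are orthogonal and have length at most 1. It follows that
$$E_w\exp\Big(\sum_iI_i\Big)\le e^{2\gamma k},\qquad E_w\exp\Big(\frac14\sum_i(w\cdot r_i)^2\Big)\le2^{k/2}. \tag{2}$$

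Now draw the $x_i$ from $D$. For fixed $w$, the two sums have means
$$k\Pr[\,|x-\Pi x|\ge\kappa,\ |\ell|<\gamma\,]\qquad\text{and}\qquad k\,E(w\cdot r)^2.$$
By Jensen's inequality, (2) remains true when the sums are replaced by these means. By Markov's inequality, outside two sets of measure $e^{-3\beta}$ the probability is at most $2\gamma+3\beta/k\le5\gamma$, and $E(w\cdot r)^2\le2\ln2+12\beta/k\le2$. This proves (b).

If $|x-\Pi x|<\kappa$ and $|\ell|<\gamma$, then $|w\cdot x|<\gamma\kappa$. The $D$-measure of this band has mean at most $\gamma\kappa$ over $w$. So it exceeds $\gamma$ only on a set of $w$ of measure at most $\kappa$. This proves (a).

Part (c) follows from $E_w e^{|w|^2/4}=2^{n/2}$ and Markov's inequality.

For (d), let $A$ be the closed set of $w^\circ$ satisfying the last inequality. Its left side has Gaussian mean at most $\sqrt2$, so $A$ has measure more than $1/2$. By Gaussian isoperimetry [Borell, 1975], the points farther than $\sqrt{6\beta}$ from such a set have measure at most $e^{-3\beta}$. **Q.E.D.**

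The idea of conditioning on a random number of random variables comes from the "pinning" arguments of [Montanari, 2008; Raghavendra and Tan, 2012].

We will use two standard facts. First, if a class of sets has V-C dimension $d$, then with probability $0.99$ all frequencies on $O(d/\gamma^2)$ examples are within $\gamma$ of the probabilities [Talagrand, 1994]. This applies to Boolean combinations of a bounded number of half spaces in $\mathbb R^d$.

Second, it is enough to produce, with probability $1/2$, a list containing a good hypothesis. One then repeats $O(\log(1/\delta))$ times and keeps the hypothesis which does best on fresh examples.

## §3: The Perceptron Algorithm and Corrupted Labels

**Theorem 2:** There is a constant $c_0>0$ with the following property. If the noise rate is at most $\eta\le c_0\epsilon^6$, then in the $b$-bit protocol one can find $h$ with $\mathrm{err}(h)\le\epsilon$ in time
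$$\mathrm{poly}(n,\beta,1/\epsilon)\cdot\exp\!\big(O(\beta\,\eta\,\epsilon^{-8}\log(1/\eta))\big).$$

Theorem 1 gives the rescaled examples a margin $\gamma$. The remaining difficulty is that the first term of (1) may be enormous, so that a few mislabeled examples outweigh all the others. We will estimate this term roughly from a sample whose size does not depend on $n$. Where the estimate is large it determines the label. On the remaining examples we remove outliers and run the Perceptron algorithm.

*Proof:* Let $\gamma$ be a small constant multiple of $\epsilon$, and choose $c_0$ so that $\eta\le\gamma^6$. We will obtain error $O(\gamma)$, with an absolute constant. We may assume $\eta\ge\gamma^8/\beta$, since raising $\eta$ to this value leaves the time polynomial.

Fix $w$ as in Theorem 1 and draw $V$. Write $a=\Pi w$ and $z=w\cdot r$, so that $\ell=a\cdot c+z$. Put $L=\gamma^{-1/2}$ and $B^2=2n+12\beta$. Our hypothesis will have the form
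$$h(x)=\begin{cases}\mathrm{sign}(a'\cdot c)&\text{if }|a'\cdot c|>L,\\ \text{a half space}&\text{otherwise.}\end{cases} \tag{3}$$
This is a combination of three half spaces in the vector $x/\sigma(x)$.

Call a small sample $S$ of size $s=O(k/\gamma^2)$ and a large sample $X$ of size $N=O((n+k)/\gamma^2)$. Apply Markov's inequality to $V$ and the samples together, and use uniform convergence. For an absolute constant $C_1\ge1$, the following then hold with probability $0.9$.

(i) In both samples the average of $z^2$ is at most $C_1$, the fraction mislabeled is at most $C_1\eta$, and the fraction with $|\ell|<\gamma$ is at most $C_1\gamma$.

(ii) For all $\alpha,\alpha'\in V$ and all $\tau$, the frequencies of the event $\{|\alpha'\cdot c|\le L,\ (\alpha\cdot c)^2>\tau\}$ in $S$ and in $X$ differ by at most $2\gamma$. The same is true of the event $\{y\,\alpha\cdot c<-L\}$.

(iii) Every hypothesis of the form (3) has error on $X$ within $\gamma$ of its true error.

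Let $q=\lfloor C_2s\eta/\gamma^5\rfloor$ for a large constant $C_2$, so that $q/s=O(\gamma)$. The algorithm will twice guess a subset of $S$ of size at most $q$, by trying all possibilities. If $q=0$ there is one possibility. Otherwise there are at most $(es/q)^q\le\eta^{-q}$. Since $q=O(\beta\eta/\gamma^8)$, this accounts for the exponential factor in the theorem. We follow the run in which both guesses are right.

*Step 1: the rough estimate.* Guess the mislabeled members of $S$ and delete them, leaving $S_1$. Writing $t_-=\max(-t,0)$, define the convex set
$$K=\Big\{\alpha\in V:\ |\alpha|\le B,\ \sum_{S_1}(y\,\alpha\cdot c)_-^2\le C_1s\Big\}.$$
On $S_1$ we have $y\ell\ge0$, and so $(y\,a\cdot c)_-\le|z|$. Thus $a\in K$.

Let $\psi(t)=t$ for $t\le L$, and $\psi(t)=L+L\ln(t/L)$ for $t>L$. This function is concave, with $0<\psi'\le1$ and $t\psi'(t)\le L$. Let $a'$ maximize $\sum_{S_1}\psi(y\,\alpha\cdot c)$ over $K$, and let $U=\{x:|a'\cdot c|\le L\}$.

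Outside $U$, the hypothesis (3) errs only when $y\,a'\cdot c<-L$. Since $a'\in K$, this happens on a fraction at most $C_1/L^2+q/s=O(\gamma)$ of $S$. By (ii) it happens on a fraction $O(\gamma)$ of $X$.

Next we show that $a\cdot c$ is small on $S_1\cap U$. Let $\psi'$ stand for $\psi'(y\,a'\cdot c)$. The objective does not increase as we move from $a'$ toward $a$, so
$$\sum_{S_1}\psi'\,y\,a\cdot c\ \le\ \sum_{S_1}\psi'\,y\,a'\cdot c\ \le\ Ls .$$
Now $|t|=t+2t_-$, and $\sum_{S_1}(y\,a\cdot c)_-\le\sqrt{C_1}\,s$ by the Cauchy-Schwarz inequality. Since $\psi'=1$ on $U$, we obtain
$$\sum_{S_1\cap U}|a\cdot c|\le(L+2\sqrt{C_1})s=O(Ls). \tag{4}$$

*Step 2: removing outliers.* Let $H=\gamma^4/(\eta L)$. By (4), at most $q$ members of $S_1\cap U$ have $|a\cdot c|>H$. Guess these and delete them from $S_1\cap U$, leaving $S_2$. Define the positive definite matrix on $V$
$$M=\frac1s\sum_{S_2}cc^T+B^{-2}I .$$
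By (4) again,
$$a^TMa\le O(HL)+1=O(\gamma^4/\eta). \tag{5}$$

Choose weights $p_i\in[0,1]$ on the examples of $X\cap U$ which maximize $\sum p_i$ subject to
$$\frac1N\sum_{X\cap U}p_i\,c_ic_i^T\preceq2M. \tag{6}$$
We claim that little weight is lost. This semidefinite program is strictly feasible, so duality gives
$$\frac1N\sum_{X\cap U}(1-p_i)=\sup_{Q\succeq0}\Big[\frac1N\sum_{X\cap U}\min(1,c_i^TQc_i)-2\,\mathrm{tr}(QM)\Big]. \tag{7}$$

Given $Q$, let $\alpha$ be a centered Gaussian vector with covariance $Q$. A standard normal variable $g$ has $E\min(1,g^2)>1/2$. Hence $\min(1,c^TQc)\le2E\min(1,(\alpha\cdot c)^2)$. Also $\mathrm{tr}(QM)=E\,\alpha^TM\alpha$. So (7) is at most
$$2\sup_\alpha\Big[\frac1N\sum_{X\cap U}\min(1,(\alpha\cdot c_i)^2)-\alpha^TM\alpha\Big].$$
Integrating (ii) over $0\le\tau\le1$, we may replace the first term by the corresponding average over $S$, at a cost of $2\gamma$. That average is at most $\alpha^TM\alpha+2q/s$. Thus (7) is $O(\gamma)$.

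*Step 3: the Perceptron algorithm.* Put $p_i=0$ outside $U$. Represent an example by $\phi=(M^{-1/2}c,\ r)$, and let $\omega=(M^{1/2}a,\ w)$. Then $\omega\cdot\phi=\ell$. By (5), $|\omega|$ is polynomially bounded. By (6), $\frac1N\sum p_i|\phi_i|^2\le2k+1$.

Start from $v=0$. In each of $R$ rounds, pick $i$ uniformly from $X$ and present it with probability $p_i$. If it is presented and $y_i\,v\cdot\phi_i\le0$, add $y_i\phi_i$ to $v$.

An update increases $|v|^2$ by at most $|\phi_i|^2$, so at the end $E|v|\le\sqrt{(2k+1)R}$. It increases $\omega\cdot v$ by $y_i\ell_i\ge\gamma-\max(\gamma-y_i\ell_i,0)$. Since $\omega\cdot v\le|\omega||v|$, we obtain
$$\gamma\,\frac{E[\text{number of updates}]}R\le\frac1N\sum_ip_i\max(\gamma-y_i\ell_i,0)+|\omega|\sqrt{\frac{2k+1}R}. \tag{8}$$

By (i), the correctly labeled examples contribute at most $C_1\gamma^2$ to the first term on the right. For the others, note that (5), (6) and (i) give
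$$\frac1N\sum p_i\ell_i^2\le4a^TMa+2C_1=O(\gamma^4/\eta).$$
By the Cauchy-Schwarz inequality the mislabeled examples therefore contribute at most
$$C_1\eta\gamma+\sqrt{C_1\eta\cdot O(\gamma^4/\eta)}=O(\gamma^2).$$

A polynomial number $R$ of rounds makes the last term of (8) at most $\gamma^2$. The expected fraction of rounds with an update is then $O(\gamma)$. The chance of an update in a round is at least the $p$-weighted error of the current $v$ on $X$. So with probability $0.9$, the vector $v$ held at a random round has weighted error $O(\gamma)$.

Use $\mathrm{sign}(v\cdot\phi)$ as the half space in (3). The error on $X$ is at most the sum of the error outside $U$, the lost weight (7), and the weighted error of $v$. Each is $O(\gamma)$, and (iii) completes the proof. **Q.E.D.**

Substituting two values of $\eta$ gives the following.

**Corollary 3:** In the $b$-bit protocol, half spaces are learnable to accuracy $\epsilon$

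(a) in time polynomial in $n$, $b$, $1/\epsilon$ and $\log(1/\delta)$, at noise rate $c_0\epsilon^8/(b+\ln(2/\delta))$;

(b) in time polynomial in $n$, $2^b$, $1/\epsilon$ and $1/\delta$, at noise rate $c_0\epsilon^9$.

For comparison, the method of Kearns and Li hopes for an uncorrupted sample of about $n/\epsilon$ examples, which takes time exponential in about $n\eta/\epsilon$. Theorem 2 has the same form with $\beta$ in place of $n$. We pay higher powers of $\epsilon$, which we have not tried to optimize. Part (b) shows that in Baum's protocol a noise rate independent of both $n$ and $\delta$ can be tolerated in polynomial time, and that this survives $O(\log n)$ bits of communication.

The guessing above is borrowed from Kearns and Li. Outlier removal before the Perceptron algorithm goes back to [Blum et al., 1998]. Soft weights appear in [Awasthi, Balcan and Long, 2017], and filtering against a reference sample in [Goel et al., 2024]. Inequality (8) is a form of the usual mistake bound for inseparable data; see [Freund and Schapire, 1999].

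## §4: Bits and Dimensions

We now allow any amount of noise, and ask for a hypothesis nearly as good as the target. We also enlarge the class. Let $\mathcal N_m$ consist of the functions
$$f(x)=F(\mathrm{sign}(w_1\cdot x),\dots,\mathrm{sign}(w_m\cdot x)),$$
where $F$ is any Boolean function. Adversary 1 may choose $F$ and the joint distribution of the vectors $w_j$ freely, provided each $w_j$ by itself is standard Gaussian. This includes an arbitrary fixed network subjected to a random rotation.

Put $\beta=b+\ln(2m/\delta)$, so that we may assume the conclusions of Theorem 1 for every $w_j$. The notation $\tilde O$ hides powers of $\log(m/\epsilon)$.

An *agnostic learner* for $\mathcal N_m$ in dimension $d$ works for every distribution of labeled examples. With probability $2/3$ it returns a hypothesis whose error is within $\alpha$ of the best in $\mathcal N_m$.

**Theorem 4:** In the $b$-bit protocol with arbitrary labels, one can find $h$ with $\mathrm{err}(h)\le\mathrm{err}(f)+\epsilon$ within either of the following times.

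(a) $n^{\tilde O(m^4/\epsilon^2)}\,2^{\tilde O(m^4/\epsilon^3)\beta}$.

(b) $\mathrm{poly}(W,\,T(d,W^{-2}))$, where $d=O(\beta m^3/\epsilon^3)$ and $W=(n\beta)^{\tilde O(m^4/\epsilon^2)}$. Here $T(d,\alpha)$ is the time needed to run any given agnostic learner for $\mathcal N_m$ and to evaluate its hypothesis.

*Proof:* Let $\epsilon'$ be a small constant multiple of $\epsilon$, and let $\gamma=\epsilon'/m$. We first split each unit into a low dimensional part and a part with Gaussian tails.

Draw $V$, and write $w_j=w_j^\circ+u_j$ as in Theorem 1(d). Since $u_j$ is short, a random projection captures it, as in [Arriaga and Vempala, 1999]. Let $J$ be a $k'\times n$ matrix of independent centered normal entries of variance $1/k'$, where $k'=\lceil\beta/\gamma^3\rceil$. For $|r|\le1$,
$$E_J(Ju_j\cdot Jr-u_j\cdot r)^2\le2|u_j|^2/k'\le12\gamma^3 .$$
Define
$$\xi(x)=(c,Jr),\qquad a_j=(\Pi w_j,Ju_j),\qquad t_j=a_j\cdot\xi,\qquad z_j=w_j^\circ\cdot r,\qquad Z=\max_j|z_j|.$$
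The vector $(\xi,1)$ has dimension at most $d=k+k'$.

By Chebyshev's inequality, $t_j+z_j$ differs from $w_j\cdot x/\sigma(x)$ by more than $\gamma/4$ with probability $O(\gamma)$. Combine this with Theorem 1(a),(d) and Markov's inequality. With probability $0.8$, the pair $(V,J)$ has the following two properties.

(i) Except on a set of $x$ of measure $O(\epsilon')$, every $t_j+z_j$ has the sign of $w_j\cdot x$ and has magnitude at least $3\gamma/4$.

(ii) $E\,e^{Z^2/4}\le30m$.

*An approximation to $f$.* Let $L\ge1$ be a multiple of $\gamma$, to be chosen shortly. Let $\bar t_j$ be $t_j$ clipped to $[-2L,2L]$ and rounded down to a multiple of $\gamma/4$. If $x$ is not exceptional in (i) and $Z\le L$, then $\bar t_j+z_j$ has the sign of $w_j\cdot x$, and its magnitude lies between $\gamma/2$ and $3L$.

There is a polynomial $p$ of degree $\Delta=O((L/\gamma)\log(1/\gamma))$ with $|p|\le1$ on $[-3L,3L]$, and with $|p(t)-\mathrm{sign}(t)|\le\gamma$ for $\gamma/2\le|t|\le3L$. It is obtained from Jackson's theorem followed by majority vote amplification, as in [Diakonikolas et al., 2010]. Choose $L=O((m/\gamma)\log(1/\gamma))$ large enough that $L^2\ge8m\Delta$ and $60m\,e^{-L^2/8}\le\gamma$. Then $m\Delta=\tilde O(m^4/\epsilon^2)$.

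Extend $F$ multilinearly and put
$$Q(x)=F\big(p(\bar t_1+z_1),\dots,p(\bar t_m+z_m)\big).$$
The extension is 1-Lipschitz in each variable on $[-1,1]^m$, and it satisfies $|F(v)|\le\prod_j\max(1,|v_j|)$ everywhere. So if $Z\le L$ we have $|Q|\le1$. If in addition $x$ is not exceptional, then $|Q-f|\le\epsilon'$.

The extremal property of Chebyshev polynomials gives $|p(t)|\le(2|t|/3L)^\Delta$ for $|t|\ge3L$. So if $Z>L$ we have $|Q|\le(2Z/L)^{m\Delta}$. The function $(2t/L)^{m\Delta}e^{-t^2/4}$ decreases for $t\ge L$, and at $t=L$ it is at most $e^{-L^2/8}$. By (ii), the region $Z>L$ contributes at most $60m\,e^{-L^2/8}\le\gamma$ to $E|Q-f|$. Altogether
$$E|Q-f|=O(\epsilon'). \tag{9}$$
The bounds on $|Q|$ hold for any values of the $\bar t_j$ in $[-2L,2L]$. Hence (9) remains true if these values are altered on a set of measure $O(\epsilon')$.

Call an *atom* the product of a monomial in $r$ of degree at most $m\Delta$ with a function of $(\xi,1)$ belonging to $\mathcal N_m$. Atoms are bounded by 1. We claim that $Q$ is a combination of at most $W$ atoms whose coefficients have absolute sum at most $W$.

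Indeed, $(\bar t_1,\dots,\bar t_m)$ takes $O(L/\gamma)^m$ values. The indicator of one value of $\bar t_j$ is half the difference of two threshold functions of $t_j$. So the indicator of one value of the tuple is an average of signed products of $m$ threshold functions. On this event, $Q$ is a fixed polynomial in $r$. Each $p(\bar t_j+z_j)$ is bounded by 1 for $|z_j|\le1$, so its coefficients in $z_j$ have absolute sum $2^{O(\Delta)}$. The entries of $w_j^\circ$ have absolute sum $O(\sqrt{n(n+\beta)})$, and the coefficients of $F$ have absolute sum at most $2^m$. Multiplying these bounds proves the claim. We may also take $W\ge8/\epsilon'$.

*Finding a function as good as $Q$.* We use the method of [Frank and Wolfe, 1956], in the manner of agnostic boosting [Feldman, 2010]. Let $\lambda(t)=\sqrt{t^2+\epsilon'^2}$ and $\Phi(G)=E\,\lambda(G(x)-y)$. Start from $G=0$.

In each round put $\zeta=-\lambda'(G(x)-y)\in[-1,1]$. Suppose that we can find a function $A$ with $|A|\le1$ and
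$$W\,E[\zeta A]\ge E[\zeta Q]-\epsilon'. \tag{10}$$
Replace $G$ by $G'=(1-\theta)G+\theta WA$, where $\theta=\epsilon'^2/W^2$. This keeps $|G|\le W$. By convexity, $E[\zeta(Q-G)]\ge\Phi(G)-\Phi(Q)$. Since $\lambda''\le1/\epsilon'$, Taylor's formula gives
$$\Phi(G')-\Phi(Q)\le(1-\theta)\big(\Phi(G)-\Phi(Q)\big)+3\theta\epsilon' .$$

After $\lceil\theta^{-1}\ln(2/\epsilon')\rceil$ rounds, $\Phi(G)\le\Phi(Q)+4\epsilon'$. By (9), $E|G-y|\le2\,\mathrm{err}(f)+O(\epsilon')$. As in [Kalai et al., 2008], if $\tau$ is uniform in $[-1,1]$ then $\mathrm{sign}(G-\tau)$ has expected error at most $E|G-y|/2$. Choosing $\tau$ on a fresh sample gives the required hypothesis.

It remains to achieve (10). Some atom of $Q$, or its negative, has correlation at least $E[\zeta Q]/W$ with $\zeta$. We need to come within $\epsilon'/W$ of this.

For (b), try each monomial $\mu$. Label $(\xi,1)$ by a random sign of mean $\zeta\mu(r)$, and run the agnostic learner with $\alpha=W^{-2}$. Its output $g$ has $E[\zeta\mu g]$ within $\epsilon'/4W$ of the best value over $\mathcal N_m$. Repeat $O(\log W)$ times, estimate all the correlations by sampling, and let $A$ be the best product $\mu g$.

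For (a), we guess the $a_j$. Call $O(dL^2/\gamma^4)$ unlabeled examples. Apply uniform convergence to each of the $O(L/\gamma)$ thresholds used in rounding. With probability $0.99$, any $a_j'$ which gives the same rounded values as $a_j$ on the sample does so outside a set of measure $\gamma$.

The possible patterns of rounded values are determined by an arrangement of $O(dL^3/\gamma^5)$ hyperplanes in at most $d$ dimensions. So there are $(L/\gamma)^{O(d)}$ of them, and linear programming lists a representative of each. Try all $m$-tuples of representatives. For the right tuple, the corresponding $Q$ still satisfies (9). Its atoms now come from a known list of $\mathrm{poly}(W)$ functions, so (10) is achieved by sampling. The total time is $\mathrm{poly}(W)\,2^{\tilde O(md)}$, which is the bound stated. **Q.E.D.**

Thus $b$ bits are worth no more than $O(b)$ dimensions, for fixed $m$, $\epsilon$ and $\delta$. They are also worth nearly that many. Say that a unit vector $v_0$ has margin $\rho\le1$ if $|v_0\cdot x|>\rho$ for every example $x$.

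**Theorem 5:** Suppose $d\le n$ and $b\ge d\log_2(5/\rho)$. Any learner for half spaces in the $b$-bit protocol in dimension $n$ yields a learner for half spaces of margin $\rho$ in Valiant's protocol in dimension $d$. The noise rate, accuracy and confidence are unchanged, and the overhead in time is polynomial.

*Proof:* Given a problem in dimension $d$ with target $v_0$, choose a uniformly random orthogonal matrix $R$. Run the learner on the examples $Rx$, padded with zeros, with their labels unchanged. We must show that the adversaries could have produced this input.

The sphere of $\mathbb R^d$ has a $\rho/2$-net of size at most $(5/\rho)^d$. Let $v$ be the direction of the first $d$ coordinates of $w$. Adversary 1 sends the net point nearest to $v$. Adversary 2 draws $v'$ from the conditional distribution of $v$ given the message, and then draws $R$ uniformly subject to $Rv_0=v'$. Since $v'$ is uniform, so is $R$. Since $|v-v'|\le\rho$, we have $\mathrm{sign}(v\cdot Rx)=\mathrm{sign}(v_0\cdot x)$ for every example. **Q.E.D.**

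The rate $1/b$ in Corollary 3(a) therefore cannot be improved by a power of $b$ without a like improvement of the Kearns-Li rate for all inverse polynomial margins. Also, a half space on the Boolean cube in dimension $d$ can be represented with margin $d^{-O(d)}$. So the hardness result of [Daniely, 2016] applies as soon as $b$ is any positive power of $n$.

## Appendix A: Malicious Examples Defeat Non-Malicious Learning

So far the third party could change only labels. Suppose instead that, with probability $\eta$, it may replace the whole labeled example. This is the malicious noise of [Kearns and Li, 1993]. For the uniform distribution, a rate $\Omega(\epsilon)$ can be tolerated in polynomial time [Awasthi, Balcan and Long, 2017]. We show that this does not extend to Baum's protocol.

A *noisy parity* example is a pair $(u,\lambda)$. Here $u$ is uniform in $\{\pm1\}^d$, and $\lambda=\prod_{i\in I}u_i$ for a secret set $I$, flipped with probability $\nu$. We assume that for every constant $\nu>0$, no algorithm running in time $2^{O(\sqrt d\log d)}$ distinguishes such examples from ones with random $\lambda$, with constant advantage. The best known algorithm takes time $2^{O(d/\log d)}$ [Blum, Kalai and Wasserman, 2003].

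**Theorem 6:** Make this assumption, and fix $\eta,\alpha>0$. With $b=0$ and malicious noise of rate $\eta$, no polynomial time algorithm learns half spaces to error $1/2-\alpha$ with probability $3/4$.[2]

*Proof:* We may assume $\eta\le\alpha/4$. Put $\tau=\eta/4$, and choose constants $\Delta$ and $J$ with $\Delta+2^{-J}/\Delta\le\alpha/8$.

As in [Daniely, 2016], we make the parity linear on most inputs. It is a function of $\sum_{i\in I}u_i$. Lagrange interpolation gives a polynomial $p(u)$ of degree at most $C\sqrt d$ which equals the parity whenever this sum has magnitude at most $C\sqrt d$. On the whole cube, $|p|\le B$ for a known $B=2^{O(\sqrt d\log d)}$.

Let $\phi(u)\in\mathbb R^N$ list the multilinear monomials of degree at most $C\sqrt d$. Then $p(u)=s\cdot\phi(u)$, and $|s|\le B$ by Parseval's identity. Call a batch of $J$ examples *exact* if $\lambda=p(u)$ for all of them. By Hoeffding's inequality, we can choose the constants $C$ and $\nu$ so that a batch is exact with probability at least $1-\eta/4$.

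*The reduction.* From each batch form
$$h=\sum_{i=1}^J2^{i-2}\Delta\,\big(Bd\,\phi(u_i),\ \lambda_i\big)\in\mathbb R^{N+1}.$$
Its length is at most a known $H=2^{O(\sqrt d\log d)}$, where $H\ge1$. Let $n=\lceil d^4NH^2\rceil$, and regard $\mathbb R^{N+1}$ as a subspace of $\mathbb R^n$. Let $e$ be the last coordinate vector of this subspace. Choose a uniformly random orthogonal matrix $R$ on $\mathbb R^n$, once for all examples.

To make an example, take a fresh batch. Draw a standard Gaussian $G\in\mathbb R^n$, and put $t=e\cdot G$ and $y=\mathrm{sign}(t)$. With probability $\pi/(1+\pi)$, where $\pi=\Pr[|t|\le\tau]\le\tau$, instead draw $G$ conditioned on $|t|\le\tau$ and put $y=-\mathrm{sign}(t)$. Give the learner the direction of $R(h+G)$ with label $y$. Finally, test its hypothesis on fresh examples made in the same way. The whole procedure takes time $2^{O(\sqrt d\log d)}$.

*Suppose the $\lambda_i$ are random.* Then $e\cdot h$ is uniform on $2^J$ points with spacing $\Delta$. In the main branch, the only information about $t$ is $t+e\cdot h$.

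Condition on the sign of $t$, so that its density has total variation less than 2. Adding an independent variable uniform in $[-\Delta/2,\Delta/2]$ changes the distribution of $t+e\cdot h$ by at most $\Delta$. It also makes $e\cdot h$ uniform on an interval of length $2^J\Delta$. Dropping $t$ then changes the distribution by at most $2^{-J}/\Delta$. So both conditional distributions are within $\alpha/8$ of the same one. Allowing for the other branch, every hypothesis has test error at least $1/2-\alpha/4$.

*Suppose the examples come from a noisy parity.* Let $q$ be the unit vector along $(-s/(Bd),\,1)$, so that $|q-e|\le1/d$. Let $Y$ be the orthogonal complement of $q$ in $\mathbb R^{N+1}$. Exact batches have $h\in Y$. Let $g$ be the projection on $Y$ of an independent, uniformly random unit vector of $\mathbb R^n$, and put
$$w_0=g+\sqrt{1-|g|^2}\;q .$$
Take the target to have direction $Rw_0$. Take $D$ to be the distribution of the direction of $R(h+G)$, for an exact batch and an unconditioned $G$.

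Since $RG$ is standard Gaussian, $D$ depends only on $I$ and on the restriction of $R$ to $Y$. Given these, $Rq$ is uniform on the unit sphere orthogonal to $RY$, and so $Rw_0$ is uniform on the whole sphere. Thus the target is independent of $D$, as the protocol requires.

Since $E|g|^2=N/n$, with probability at least $1-d^{-2}$ we have $|g|\le1/(dH)$. In that case $|w_0\cdot h|\le1/d$ for exact batches, and $|w_0-e|\le3/d$. Hence
$$|w_0\cdot(h+G)-t|\le\tau \tag{11}$$
except with probability $e^{-\Omega(d^2)}$.

When (11) holds and $|t|>\tau$, the label $\mathrm{sign}(t)$ is correct. When $|t|\le\tau$, the two branches supply both labels with equal weight. So the distribution we generate dominates $(1-\eta/4)/(1+\pi)\ge1-\eta$ times the distribution of correctly labeled examples from $D$, restricted to the event (11). It is therefore within $e^{-\Omega(d^2)}$, in total variation, of a legal instance with malicious noise of rate $\eta$. This difference is negligible over $\mathrm{poly}(n)$ examples.

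With probability $3/4-o(1)$, the learner's hypothesis consequently has test error at most $1/2-\alpha+\eta+o(1)\le1/2-3\alpha/4+o(1)$. Comparing the test error with $1/2-\alpha/2$ distinguishes the two cases, contrary to the assumption. **Q.E.D.**

## Footnotes

[1] In the upper bounds we count arithmetic operations on real numbers. The two convex programs of section 3 need only be solved to within $2^{-\mathrm{poly}(n,\beta,1/\epsilon)}$, which the ellipsoid method does in polynomial time. Since $|c|\le5e^\beta$, this adds at most $s$ to the right side of (4) and at most $\gamma$ to the lost weight (7).

[2] Here an algorithm reads its examples to polynomially many bits, and its hypothesis must be computable in polynomial time. The random variables in the reduction can be sampled to that precision.
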